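\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,tcolorbox,times,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bk}{\bar\kappa}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{On the Optimal Convergence of Single-Loop Stochastic Bilevel Optimization with Coupled Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
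Inequality constraints and nonsmooth regularizers in the lower level make the hyper-objective of a bilevel problem nondifferentiable, so the convergence theory of implicit differentiation no longer applies. We show that the optimal stochastic rates of the unconstrained problem survive. Our single-loop algorithm finds a point at which no direction decreases the hyper-objective at a rate above $\epsilon$, after a perturbation of the lower-level data of size at most $\epsilon/\kappa^2$, where $\kappa$ is the lower-level condition number. It uses $\cO(\kappa^7\epsilon^{-4})$ stochastic gradients and Hessian-vector products, or $\cO(\kappa^{11}\epsilon^{-6})$ stochastic gradients alone. Both bounds are dimension-free and optimal in $\epsilon$. They cover convex regularizers, linear coupled constraints, and nonlinear stochastic coupled constraints with linearly independent active gradients. Neither strict complementarity nor smoothness of the individual samples is assumed. The perturbation can be removed under a nondegeneracy condition, and removing it in general is NP-hard.
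\end{abstract}

\section{Introduction}

Many applications of Bilevel Optimization (BLO) have a constrained or nonsmooth lower level. Examples are the tuning of sparse regression and support vector machines, and the design of networks whose capacities are set by the upper level. We consider
\begin{equation}\label{eq:prob}
\begin{aligned}
\min_{x\in\R^{d_x}}\Phi(x)&=f(x,y^*(x)),\\
y^*(x)&=\arg\min_{y\in\R^{d_y}}\ g(x,y)+r(x,h(x,y)).
\end{aligned}
\end{equation}
The functions $f,g$ and the map $h$, with values in $\R^{d_h}$, are smooth and are observed with noise. The function $g$ is strongly convex in $y$, and $r(x,\cdot)$ is a known closed proper convex function. If $r(x,\cdot)$ is the indicator of the nonpositive orthant, the lower level has the \emph{coupled constraints} $h(x,y)\le0$.

For $r=0$ the hypergradient is
\begin{equation}\label{eq:hg}
\nabla\Phi(x)=\nabla_xf-\nabla^2_{xy}g\,(\nabla^2_{yy}g)^{-1}\nabla_yf\qquad\text{at }(x,y^*(x)).
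\end{equation}
Multi-loop methods based on \emph{Approximate Implicit Differentiation (AID)} reach $\norm{\nabla\Phi}\le\epsilon$ with $\tilde\cO(\kappa^9\epsilon^{-4})$ oracle calls \cite{ji,arbel}. Zhou, Luo, Dai and Ye \cite{zhou} give the bound $\cO(\kappa^{14}\epsilon^{-4})$ for the single-loop method SSAID. (We state all rates for the norm, whereas they use its square.) They leave open the extension of such an analysis to coupled constraints.

The obstacle is that $\Phi$ has kinks where the active set changes. The lower level $\min_{y\ge0}\frac12(y-x)^2$ with $f=2y-x$ gives $\Phi(x)=|x|$. Here the solution is the kink, so assuming strict complementarity excludes the point being sought. With $f=x-2y$ we get $\Phi(x)=-|x|$. Thus $\Phi$ need not be weakly convex, and Clarke or Goldstein stationarity can hold at a point from which every direction descends.

We instead ask for a point with no direction of significant descent, and we allow a small backward error. For $u=(p,q)$ define
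\begin{equation}\label{eq:pert}
\begin{aligned}
y^*(x,u)&=\arg\min_y\ g(x,y)-\ip{p,y}+r(x,h(x,y)-q),\\
\Phi_u(x)&=f(x,y^*(x,u)).
\end{aligned}
\end{equation}
We call $x$ \emph{$(\epsilon,\delta)$-stationary} if, for some $\norm u\le\delta$, no direction decreases $\Phi_u$ at $x$ at a rate above $\epsilon$.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Optimal rates with constraints.} A single-loop method finds an $(\epsilon,\epsilon/\kappa^2)$-stationary point with $\cO(\kappa^7\epsilon^{-4})$ second-order or $\cO(\kappa^{11}\epsilon^{-6})$ first-order oracle calls (Theorem~\ref{thm:main}). Both powers of $\epsilon$ are optimal (Corollary~\ref{cor:opt}). This answers the question of \cite{zhou} on coupled constraints.
\item \textbf{The role of the perturbation.} On nondegenerate problems, which may still have kinks, the output is close to an approximately stationary point of $\Phi$ itself (Proposition~\ref{prop:nondeg}). In general, finding such a point is NP-hard, even on instances where our method takes polynomially many operations (Proposition~\ref{prop:hard}).
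\item \textbf{Technical methodology.} The adjoint vector of AID jumps at kinks, so we do not track it. We keep complementarity exact and read the adjoint off a tracked residual. It then moves quickly, but it enters the search direction linearly, and so its motion can be followed with little variance.
\end{itemize}

\section{Related Work}

Non-asymptotic analysis of unconstrained stochastic BLO began with \cite{ghadimi}, and lower bounds in $\kappa$ appear in \cite{cjz}. The rate $\epsilon^{-4}$ is optimal already for one level \cite{arjevani}. With stochastic gradients alone, the optimal bilevel rate is $\epsilon^{-6}$ \cite{gu,pan,wu}, and Pan and Yang \cite{pan} sharpen it to $\Theta(\kappa^{11}\epsilon^{-6})$.

For linear lower-level constraints, Khanduri et al.\ \cite{khanduri} smooth $\Phi$ by a random linear tilt of $g$. Kornowski et al.\ \cite{kornowski} reach Goldstein stationarity at radius $\delta$ with $\tilde\cO(d_x\delta^{-1}\epsilon^{-3})$ exact gradients, or $\tilde\cO(\delta^{-1}\epsilon^{-4})$ given the optimal multipliers. Phan and Wang \cite{phan} give a stochastic bound of $\tilde\cO(\delta^{-1}\epsilon^{-5})$. Value-function methods \cite{kwon,lumei,blocc,shen} allow more general constraints and certify stationarity of a reformulation. Their stochastic bounds under bounded variance include $\cO(\epsilon^{-7})$ \cite{kwon} and $\tilde\cO(\epsilon^{-9})$ \cite{shen}.

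Several of our ingredients are known. Replacing the lower level by its KKT system gives a mathematical program with complementarity constraints (MPCC) \cite{scheel}. Jia et al.\ \cite{jia} penalize the smooth constraints of such programs and project onto the complementarity set, with asymptotic guarantees for exact oracles. Linearized tracking of an inner map is used in compositional optimization \cite{rusz,bgn}. Corrections by derivative-vector products appear in \cite{zhang,arjevani2}, and we take the use of a random point on the step from \cite{zhang}. Our momentum recursion has the form of STORM \cite{storm}.

\paragraph{Comparison with Our Result.}
We know of no earlier dimension-free $\cO(\epsilon^{-4})$ bound that excludes descent directions in stochastic BLO with inequality constraints. For general stochastic equality constraints, the penalty method of \cite{alacaoglu} has the bound $\tilde\cO(\epsilon^{-5})$ and requires mean-square smoothness. The bilevel results above use other stationarity criteria, and ours does not imply theirs in general. Appendix~\ref{app:table} lists the criteria together with the rates.

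\section{Background and Algorithm}

\textbf{KKT Reformulation.} Let $w=(x,y,s,\lambda)$ with $s,\lambda\in\R^{d_h}$, and regard $f$ as a function of $w$. Define
\begin{align*}
\cL(w)&=g(x,y)+\ip{\lambda,h(x,y)-s},\\
R(w)&=\nabla_{(y,\lambda)}\cL(w)=\big(\nabla_yg+(D_yh)^\top\lambda,\ h-s\big),\\
S&=\{w:\lambda\in\partial_sr(x,s)\}.
\end{align*}
Let $J(w)$ be the Jacobian of $R$. The KKT conditions of \eqref{eq:pert} are $w\in S$ and $R(w)=u$. The set $S$ is nonconvex but known, while $R$ is unknown but smooth.

For inequality constraints, $S=\{s\le0,\ \lambda\ge0,\ s_i\lambda_i=0\ \forall i\}$. Projection onto $S$ replaces each $(s_i,\lambda_i)$ by the nearer of $(\min\{s_i,0\},0)$ and $(0,\max\{\lambda_i,0\})$. It is similarly explicit for boxes and weighted $\ell_1$ penalties. For a general $r$ the projection needs no oracle calls, but it may be expensive to compute.

\textbf{SCAID Algorithm.} Algorithm~\ref{alg} is the Single-loop Constrained AID method (SCAID). A hat denotes a fresh stochastic estimate, constructed in Lemma~\ref{lem:est}, and $\Pi_V$ is the projection onto the centered ball of radius $V$. An iteration has three stages.
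\begin{itemize}
\item[1.] \textbf{Projected Step.} All blocks of $w$ move together, and the projection selects the active set.
\item[2.] \textbf{Residual Tracking.} The vector $z_k$ follows $R(w_k)$. The adjoint $v_k$ is a clipped multiple of $z_k$.
\item[3.] \textbf{Gradient Tracking.} The vector $m_k$ follows $\nabla f(w_k)+J(w_k)^\top v_k$. If there are no constraints and $s,\lambda$ are dropped, the $x$-block of this target is the AID estimator and its $y$-block is the residual of the AID linear system.
\end{itemize}

\begin{algorithm}[t]
\caption{Single-loop Constrained AID (SCAID)}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $w_0\in S$ and the parameters in \eqref{eq:range}--\eqref{eq:par}.
\STATE Let $z_0$ be the mean of $\lceil\theta^{-2}\rceil$ copies of $\widehat R(w_0)$, and set $v_0=\Pi_V(\rho z_0)$.
\STATE Let $m_0$ be $\Pi_G$ of the mean of $\lceil\theta^{-2}\rceil$ copies of $\widehat\nabla f(w_0)+\widehat J(w_0)^\top v_0$.
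\FOR{$k=0,1,\dots,K-1$}
\STATE Choose $w_{k+1}\in\mathrm{Proj}_S(w_k-\beta m_k)$ by a fixed measurable rule.
\STATE Set $d_k=w_{k+1}-w_k$ and draw $t_k$ uniformly from $[0,1]$.
\STATE $z_{k+1}=(1-\gamma)z_k+\gamma\widehat R(w_k)+\widehat J(w_k+t_kd_k)d_k$
\STATE $v_{k+1}=\Pi_V(\rho z_{k+1})$
\STATE $m_{k+1}=\Pi_G\big[(1-\alpha)m_k+\alpha\widehat\nabla f(w_k)+\widehat J(w_k)^\top\big(v_{k+1}-(1-\alpha)v_k\big)\big]$
\ENDFOR
\STATE {\bfseries Output:} $x_{\tau+1}$, with $\tau$ uniform on $\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

\section{Analysis}

\subsection{Definitions and Assumptions}

\begin{definition}
The slope of a function $\phi$ at $x$ is
\[
|\nabla\phi|(x)=\limsup_{x'\to x}\frac{\max\{\phi(x)-\phi(x'),0\}}{\norm{x'-x}}.
\]
A point $x$ is $(\epsilon,\delta)$-stationary if $|\nabla\Phi_u|(x)\le\epsilon$ for some $u$ with $\norm u\le\delta$.
\end{definition}
For a differentiable function the slope is the gradient norm. In the example $\Phi=-|x|$, no point is $(\epsilon,\delta)$-stationary for any $\epsilon<1$.

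Fix $L\ge1$ and $0<\mu\le L$, and let $\kappa=L/\mu$. Throughout, $C$ and the constants in $\cO(\cdot)$ depend only on $L$, unless stated otherwise.

\begin{assumption}\label{as:g}
The function $g(x,\cdot)$ is $\mu$-strongly convex. The maps $\nabla g$, $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:f}
The gradient $\nabla f$ is $L$-Lipschitz and $\norm{\nabla_yf}\le L$. With $\Phi_*=\inf\Phi$, we have $\Phi(x_0)-\Phi_*\le\Delta$ for some $\Delta\ge1$.
\end{assumption}
\begin{assumption}\label{as:r}
One of the following holds.
\begin{itemize}
\item[(A)] \emph{Known regularizer or feasible set.} We have $h(x,y)=y$, and $x\mapsto\mathrm{prox}_{r(x,\cdot)}(a)$ is $L$-Lipschitz for every $a$. In this case put $\delta_0=\infty$ and let $\cD$ be the whole $w$-space.
\item[(B)] \emph{Nonlinear coupled constraints.} The function $r(x,\cdot)$ is the indicator of $\{s\le0\}$, and each $h_i(x,\cdot)$ is convex. We have $\norm{\nabla f},\norm{Dh},\norm{D^2h}\le L$, and $D^2h$ is $L$-Lipschitz. There is $\delta_0>0$ such that, for all $x$ and all $\norm u<\delta_0$, problem \eqref{eq:pert} is feasible and its solution has two properties. First, $\norm{(D_yh)^\top a}\ge\norm a/L$ for every $a$ supported on the active constraints. Second, its multiplier has norm at most $L$. In this case put $\cD=\{w:\norm\lambda\le L+2\}$.
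\end{itemize}
\end{assumption}
Case (A) contains every fixed convex set or regularizer, and the penalty $\sum_i|x_i||y_i|$. It also contains every system $Ay\le Bx+b$ that is feasible for all $x$, with no rank condition. Indeed, the projection onto such a polyhedron is Lipschitz in $x$ \cite{yen}, with a constant that depends on $A,B$ and is absorbed in $L$.

\begin{assumption}[Oracles]\label{as:o}
At $w\in\cD$, a \emph{first-order} call returns an estimate of $\nabla f(w)$ or $\nabla\cL(w)$. A \emph{second-order} call may instead return an estimate of $J(w)a$ or $J(w)^\top a$, for a chosen unit vector $a$. Given the past, every estimate is unbiased and has variance at most $\sigma^2$.
\end{assumption}
In case (A) these are ordinary stochastic gradients of $f,g$ and Hessian-vector products of $g$, with the mixed block applied from either side. In case (B) the constraints may be sampled as well. No sample is used twice.

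\subsection{Useful Lemmas}

Let $\cT=\{w\in S:\norm{R(w)}<\delta_0\}$ and $\bk=\kappa+\Delta/\delta_0$. In case (A), $\cT=S$ and $\bk=\kappa$.

\begin{lemma}[Regularity]\label{lem:reg}
The set $S$ is closed, and there are $1\le L_1\le C$ and $1\le\chi\le C\kappa$ with the following properties.
\begin{itemize}
\item[(i)] On $\cD$, we have $\norm J\le L_1$ and $J$ is $L_1$-Lipschitz.
\item[(ii)] For every $x$ and $\norm u<\delta_0$, exactly one point $W(x,u)\in S$ has first block $x$ and residual $R=u$. Its second block is $y^*(x,u)$, and $W$ is $\chi$-Lipschitz.
\end{itemize}
\end{lemma}

\begin{lemma}[Estimators]\label{lem:est}
Let $\theta\in(0,1]$, and let the unit ball around $w$ lie in $\cD$. With $\cO(1+\sigma^2)$ second-order calls, or $\cO(1+\sigma^2\theta^{-2})$ first-order calls, one can form
\begin{itemize}
\item unbiased estimates $\widehat\nabla f(w)$ and $\widehat R(w)$ with variance at most $1$;
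\item estimates $\widehat J(w)a$ and $\widehat J(w)^\top a$ with bias at most $\theta\norm a$ and variance at most $\norm a^2$.
\end{itemize}
\end{lemma}

We call $\nu$ a \emph{regular normal} to $S$ at $w$ if $\ip{\nu,w'-w}\le o(\norm{w'-w})$ as $w'\to w$ in $S$. The next lemma takes the place of formula \eqref{eq:hg}.

\begin{lemma}[Certificate]\label{lem:cert}
Let $w\in\cT$ and $u=R(w)$, and let $\nu$ be a regular normal to $S$ at $w$. For any $v$, put $\zeta=\nabla f(w)+J(w)^\top v+\nu$. Then
\[
|\nabla\Phi_u|(x)\le\chi\norm\zeta\qquad\text{and}\qquad\norm v\le\chi(L+\norm\zeta).
\]
\end{lemma}

The algorithm is specified by a radius $V$ and two accuracy levels $\eta,\theta$. We require
\begin{equation}\label{eq:range}
V\ge4\max\{L\chi,\Delta/\delta_0\},\quad \norm{R(w_0)}\le\Delta/V,\quad 0<\eta\le1,\quad0<\theta\le\eta/V.
\end{equation}
For a small constant $c_0\in(0,1]$ that depends only on $L$, we set
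\begin{equation}\label{eq:par}
\rho=\frac V\theta,\quad\alpha=\frac{\eta^2}{V^2},\quad
\beta=c_0\min\Big\{\frac{\eta\theta}{V^2},\frac{\theta^2}{\eta}\Big\},\quad
\gamma=\beta\eta,\quad K=\Big\lceil\frac{\Delta}{\beta\eta^2}\Big\rceil.
\end{equation}
We take $G=\infty$ in case (A) and $G=L+L_1V$ in case (B). These choices give
\begin{equation}\label{eq:rel}
V\theta\le\eta,\qquad\alpha\le1,\qquad V\beta\le c_0\alpha,\qquad\rho\beta\le c_0\sqrt\alpha,\qquad\gamma\le c_0\theta^2.
\end{equation}
In the following lemmas, $C$ does not depend on $c_0$, $V$, $\eta$ or $\theta$.

\subsection{Convergence Analysis}

We bound the residual error first and the gradient error second. We then combine them in a potential that also keeps the iterates in $\cT$. Define
\begin{gather*}
a_k=\frac{\norm{d_k}}\beta,\qquad e_k=\frac\eta\theta\big(z_k-R(w_k)\big),\qquad Q_k=a_k^2+\norm{e_k}^2+\eta^2,\\
n_k=m_k-\nabla f(w_k)-J(w_k)^\top v_k,\qquad T=\inf\{k:\norm{R(w_k)}\ge\delta_0/2\}.
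\end{gather*}
Let $\EE_k$ be the expectation given everything drawn before iteration $k$. This information determines $w_k$, $z_k$, $m_k$, and therefore $w_{k+1}$. In case (A), $T=\infty$.

\subsubsection{Bounding Lower-level Error}

\begin{lemma}\label{lem:z}
On $\{k<T\}$ we have $w_{k+1}\in\cT$, and Lemma~\ref{lem:est} applies at every point of the segment $[w_k,w_{k+1}]$. Moreover,
\[
\EE_k\norm{e_{k+1}}^2\le(1-\gamma)\norm{e_k}^2+\gamma(2a_k^2+\eta^2),\qquad
\EE_k\norm{z_{k+1}-z_k}^2\le C\beta^2Q_k.
\]
\end{lemma}

\subsubsection{Controlling Gradient Estimation Quality}

\begin{lemma}\label{lem:m}
On $\{k<T\}$ we have
\[
\EE_k\norm{n_{k+1}}^2\le(1-\alpha)\norm{n_k}^2+C\alpha(\eta^2+c_0Q_k).
\]
\end{lemma}

\begin{remark}
This lemma is the source of the optimal rate. Consider fixed $\kappa$ and $\eta\asymp\theta\asymp\epsilon$. The adjoint moves up to $\rho\asymp\epsilon^{-1}$ times faster than $w_k$. The usual analysis of a moving average would then require $\rho\beta\lesssim\alpha$, which gives $K\asymp\epsilon^{-5}$. Line 9 cancels the motion of $v_k$ in the mean and pays only for its variance. This requires only $\rho\beta\lesssim\sqrt\alpha$, which gives $K\asymp\epsilon^{-4}$.
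\end{remark}

\subsubsection{Convergence Rate to Stationarity}

\begin{lemma}\label{lem:sum}
There is $C_1\ge1$, depending only on $L$, such that
\[
\PP(T\le K)\le\frac{C_1\Delta}{V\delta_0},\qquad
\frac1K\,\EE\sum_{k<\min\{K,T\}}\big(a_k^2+\norm{n_k}^2+\norm{e_k}^2\big)\le C_1\eta^2.
\]
\end{lemma}

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:g}--\ref{as:o} hold and let $\epsilon,\delta\in(0,1]$. Put $V=C_V\bk$ for a large constant $C_V$ depending only on $L$, and let $w_0\in S$ satisfy $\norm{R(w_0)}\le\Delta/V$. For suitable $\eta=\Theta(\epsilon/\bk)$ and $\theta=\Theta(\min\{\delta,\epsilon/\bk^2\})$, the output of Algorithm~\ref{alg} is $(\epsilon,\delta)$-stationary with probability at least $2/3$, and
\[
K=\cO\Big(\Delta\Big(\frac{\bk^7}{\epsilon^4}+\frac{\bk^5}{\delta\epsilon^3}+\frac{\bk}{\delta^2\epsilon}\Big)\Big).
\]
The algorithm makes $\cO((1+\sigma^2)K)$ second-order calls, or $\cO((1+\sigma^2\theta^{-2})K)$ first-order calls. For every $\delta\ge\epsilon/\bk^2$ these two bounds are, respectively,
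\[
\cO\big((1+\sigma^2)\Delta\,\bk^7\epsilon^{-4}\big)\qquad\text{and}\qquad
\cO\big((1+\sigma^2)\Delta\,\bk^{11}\epsilon^{-6}\big).
\]
\end{theorem}
\end{tcolorbox}

\begin{remark}
The condition on $w_0$ asks for one lower-level solve, to an accuracy independent of $\epsilon$ and $\delta$. In case (A), any $w_0\in S$ satisfies it once $\Delta$ is enlarged to $\Delta+V\norm{R(w_0)}$.
\end{remark}

\begin{corollary}[Optimality]\label{cor:opt}
If $r=0$, every $(\epsilon,\delta)$-stationary point satisfies $\norm{\nabla\Phi(x)}\le\epsilon+C\kappa^3\delta$. For fixed $L>\mu$, $\Delta$, $\sigma>0$ and a fixed lower bound on $\delta_0$, consider finding an $(\epsilon,\epsilon)$-stationary point with probability $2/3$ in the setting of Theorem~\ref{thm:main}. As $\epsilon\to0$, the dimension-free minimax complexity is $\Theta(\epsilon^{-4})$ second-order calls, or $\Theta(\epsilon^{-6})$ first-order calls.
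\end{corollary}

For $r=0$, the choice $\delta=\epsilon/\kappa^3$ gives $\norm{\nabla\Phi}\le C\epsilon$ with probability $2/3$ after $\cO(\Delta\kappa^8\epsilon^{-4})$ iterations. This may be compared with the factor $\kappa^{14}$ in \cite{zhou}.

\subsubsection{The Role of the Perturbation}

In case (B) and for $\omega\in(0,1]$, let $E(w)$ be the space of directions that fix every $s_i\ge-\omega$ and every $\lambda_i\le\omega$. We call the problem \emph{$\omega$-nondegenerate} if, whenever $w\in S$ and $\norm{R(w)}\le\omega$, the restriction of $J(w)$ to $E(w)$ has a right inverse of norm at most $1/\omega$. This is a uniform form of the linear independence condition for MPCCs \cite{scheel}. Since $E(w)$ contains the $x$-directions, it allows $s_i=\lambda_i=0$.

\begin{proposition}\label{prop:nondeg}
Let the problem be $\omega$-nondegenerate and let $\delta\le\omega^2/(4L_1)$. With probability at least $2/3$, the output in Theorem~\ref{thm:main} is within distance $2\delta/\omega$ of a point $x'$ with $|\nabla\Phi|(x')\le\epsilon+C\bk^2\delta/\omega$.
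\end{proposition}

\begin{proposition}\label{prop:hard}
Consider problems with
\[
y^*(x)=\arg\min_{y\ge0}\tfrac12\norm{y-Bx}^2,\qquad f(x,y)=\ip{b,y}+\tfrac12\norm x^2,
\]
where $d_y$, $\norm B$ and $\norm b$ are polynomial in $d_x$. For $\epsilon=1/(8\sqrt{d_x})$, it is NP-hard to find a point within distance $\epsilon$ of some $x'$ with $|\nabla\Phi|(x')\le\epsilon$.
\end{proposition}

These problems fall under case (A), with $w_0=0$, polynomial $L$ and $\Delta$, and an explicit projection. So SCAID finds an $(\epsilon,\epsilon)$-stationary point for them in polynomially many arithmetic operations. The reduction uses signed cuts, as does \cite{froese} for ReLU networks. Related hardness for local optima of linear bilevel programs is shown in \cite{prokopyev}.

\section{Conclusion}

When stationarity is measured with a small backward error, coupled constraints and nonsmooth regularizers leave the optimal accuracy exponents of stochastic BLO unchanged. A single loop attains both exponents, with explicit dependence on the condition number.

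\textbf{Future Research Directions:} 1) We have not shown that the powers of $\kappa$ are optimal for our criterion, nor the dependence on $\delta$ when $\delta\ll\epsilon$. 2) It is open whether smooth samples allow the rate $\epsilon^{-3}$ here. 3) It is open whether linear independence in case (B) can be weakened to Slater's condition.

\appendix

\section{Proof of Lemma~\ref{lem:reg}}
\begin{proof}
The blocks of $J$ are built from $\nabla^2_{xy}g$, $\nabla^2_{yy}g$, $\ip{\lambda,D^2h}$, $Dh$ and the identity. Either $D^2h=0$ or $\lambda$ is bounded on $\cD$, so (i) holds. A point lies in $S$ if and only if $s=\mathrm{prox}_{r(x,\cdot)}(s+\lambda)$. The right side is continuous in $w$, so $S$ is closed.

For (ii), we compare KKT points $w,w'$ with parameters $(x,u),(x',u')$ at distance $D$. Write $\dot y=y'-y$, and similarly $\dot s,\dot\lambda$. In both cases we will show
\begin{equation}\label{eq:key}
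\mu\norm{\dot y}^2\le CD(\norm{\dot y}+D),\qquad\norm{\dot s}+\norm{\dot\lambda}\le C(\norm{\dot y}+D).
\end{equation}
These inequalities imply $\norm{w'-w}\le C\kappa D$.

\emph{Case (A).} Problem \eqref{eq:pert} has a unique solution $y$. Its only KKT point has $s=y-q$ and $\lambda=p-\nabla_yg(x,y)$. These formulas give the second inequality in \eqref{eq:key}.

Let $s''=\mathrm{prox}_{r(x,\cdot)}(s'+\lambda')$ and $\lambda''=s'+\lambda'-s''$. Then $\lambda''\in\partial_sr(x,s'')$ and $\norm{\lambda''-\lambda'}=\norm{s''-s'}\le LD$. Put $\Gamma=\nabla_yg(x,y')-\nabla_yg(x,y)$. Monotonicity of $\partial_sr(x,\cdot)$ gives
\[
0\le\ip{s''-s,\lambda''-\lambda}=\ip{\dot y+\cO(D),\,-\Gamma+\cO(D)}.
\]
Since $\ip{\dot y,\Gamma}\ge\mu\norm{\dot y}^2$ and $\norm\Gamma\le L\norm{\dot y}$, the first inequality in \eqref{eq:key} follows.

\emph{Case (B).} Strong convexity and linear independence give a unique KKT point. At this point $\nabla^2_{yy}\cL\succeq\mu I$, because $\lambda\ge0$. Robinson's theorem \cite[Theorems 2.1 and 4.1]{robinson} states that linearly independent active gradients and a positive definite Lagrangian Hessian make the KKT point a locally Lipschitz function of the parameters. It does not require strict complementarity. So $W$ is locally Lipschitz.

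Fix $(x,u)$ and put $A=D_yh(x,y)$. For small $D$, linearizing $R$ at $w$ gives
\[
\nabla^2_{yy}\cL\,\dot y+A^\top\dot\lambda=b_1,\qquad A\dot y-\dot s=b_2,\qquad\norm{b_1}+\norm{b_2}\le CD.
\]
Inactive constraints stay inactive for small $D$, so $\dot\lambda$ is supported on the constraints active at $w$. Hence $\norm{\dot\lambda}\le L\norm{A^\top\dot\lambda}$, and the second inequality in \eqref{eq:key} follows. By monotonicity $\ip{\dot s,\dot\lambda}\ge0$. Therefore
\[
\mu\norm{\dot y}^2\le\ip{\dot y,b_1}-\ip{\dot s+b_2,\dot\lambda}\le\norm{\dot y}\norm{b_1}+\norm{b_2}\norm{\dot\lambda},
\]
which gives the first inequality. The pointwise Lipschitz constant of $W$ is thus at most $C\kappa$ everywhere. Integrating along segments in its convex domain proves (ii).
\end{proof}

\section{Proof of Lemma~\ref{lem:est}}
\begin{proof}
The residual $R$ is a block of $\nabla\cL$. For the products we may take $\norm a=1$ and rescale, returning $0$ when $a=0$. Averaging $\lceil1+\sigma^2\rceil$ calls gives $\widehat\nabla f$ and $\widehat R$. With the second-order oracle it also gives the products, with no bias.

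For the first-order oracle put $\ell=\theta/L_1\le1$. For $a=(a_1,a_2)$ in the residual space, let $\tilde a=(0,a_1,0,a_2)$. We use
\begin{align*}
\frac{R(w+\ell a)-R(w)}{\ell}&=\int_0^1J(w+t\ell a)\,a\,dt,\\
\frac{\nabla\cL(w+\ell\tilde a)-\nabla\cL(w)}{\ell}&=\int_0^1J(w+t\ell\tilde a)^\top a\,dt,
\end{align*}
where $a$ is a direction in the $w$-space in the first line. The second line is the gradient in $w$ of the identity $\cL(w+\ell\tilde a)-\cL(w)=\ell\int_0^1\ip{R(w+t\ell\tilde a),a}dt$, divided by $\ell$. The right sides are within $L_1\ell=\theta$ of $J(w)a$ and $J(w)^\top a$. Two fresh calls estimate either left side without bias and with variance at most $2\sigma^2/\ell^2$. It remains to average $\lceil1+2\sigma^2/\ell^2\rceil$ copies.
\end{proof}

\section{Proof of Lemma~\ref{lem:cert}}
\begin{proof}
By Lemma~\ref{lem:reg}, $w=W(x,u)$. As $w'\to w$ in $S$,
\begin{align*}
f(w')-f(w)+\ip{v,R(w')-R(w)}&=\ip{\zeta-\nu,w'-w}+o(\norm{w'-w})\\
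&\ge-(\norm\zeta+o(1))\norm{w'-w}.
\end{align*}
First take $w'=W(x',u)$. The left side is $\Phi_u(x')-\Phi_u(x)$, and $\norm{w'-w}\le\chi\norm{x'-x}$. This proves the first claim.

For $v\ne0$, take $w'=W(x,u-tv/\norm v)$ with $t\downarrow0$. Then $\norm{w'-w}\le\chi t$. Since $x$ is unchanged, the left side is at most $L\chi t-t\norm v$. Dividing by $t$ proves the second claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:z}}
\begin{proof}
Since $w_k\in S$, the projection satisfies $\norm{d_k+\beta m_k}\le\norm{\beta m_k}$. Hence
\begin{equation}\label{eq:proj}
\ip{m_k,d_k}\le-\tfrac12\beta a_k^2,\qquad\norm{d_k}\le2\beta\norm{m_k}.
\end{equation}
The first two claims are trivial in case (A). In case (B), \eqref{eq:range} and \eqref{eq:rel} give
\[
\norm{d_k}\le2\beta G\le Cc_0\alpha\le Cc_0/V\le\min\{1,\delta_0/(4L_1)\}
\]
for small $c_0$. As $w_k\in\cT$, we have $\norm{\lambda_k}\le L$. So the unit balls around the points of the segment lie in $\cD$. Also $\norm{R(w_{k+1})}\le\delta_0/2+L_1\norm{d_k}<\delta_0$.

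The mean of $J(w_k+t_kd_k)d_k$ over $t_k$ is $R(w_{k+1})-R(w_k)$. Lemma~\ref{lem:est} therefore gives
\begin{equation}\label{eq:dz}
z_{k+1}-z_k=R(w_{k+1})-R(w_k)-\beta\theta e_k+b_k+\xi_k.
\end{equation}
Here the bias $b_k$ is determined before iteration $k$, and
\[
\norm{b_k}\le\theta\beta a_k,\qquad\EE_k\xi_k=0,\qquad\EE_k\norm{\xi_k}^2\le\gamma^2+C\beta^2a_k^2.
\]
The bound on $\EE_k\norm{z_{k+1}-z_k}^2$ follows, because $\theta\le1$ and $\gamma=\beta\eta$.

Equation \eqref{eq:dz} also reads $e_{k+1}=(1-\gamma)e_k+(\eta/\theta)(b_k+\xi_k)$. By convexity,
\begin{equation}\label{eq:cvx}
\norm{(1-\gamma)e+b}^2\le(1-\gamma)\norm e^2+\norm b^2/\gamma\qquad(0<\gamma\le1).
\end{equation}
Thus
\[
\EE_k\norm{e_{k+1}}^2\le(1-\gamma)\norm{e_k}^2+\gamma a_k^2+\frac{\gamma^2}{\theta^2}\big(\eta^2+Ca_k^2\big).
\]
Now use $\gamma\le c_0\theta^2$ and take $c_0$ small.
\end{proof}

\section{Proof of Lemma~\ref{lem:m}}
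\begin{proof}
Put $Z=\norm{z_{k+1}-z_k}$. Since $\Pi_V$ is nonexpansive,
\[
\norm{v_{k+1}-(1-\alpha)v_k}\le\alpha V+\rho Z.
\]
The target $\nabla f(w_{k+1})+J(w_{k+1})^\top v_{k+1}$ has norm at most $G$, so $\Pi_G$ does not increase the error. Condition also on the draws in lines 6 and 7. Before $\Pi_G$ is applied, the error is $(1-\alpha)n_k+b'+b''+\xi'$, where
\[
b'=\nabla f(w_k)-\nabla f(w_{k+1})+\big(J(w_k)-J(w_{k+1})\big)^\top v_{k+1},
\]
$b''$ is the bias of the estimates in line 9, and $\xi'$ is their centered noise. We have
\[
\norm{b'}\le CV\beta a_k,\qquad\norm{b''}\le\theta(\alpha V+\rho Z)\le\alpha\eta+VZ.
\]
The conditional variance of $\xi'$ is at most $\alpha^2+(\alpha V+\rho Z)^2\le3\alpha\eta^2+2\rho^2Z^2$. Apply \eqref{eq:cvx} with $\alpha$ in place of $\gamma$, and then Lemma~\ref{lem:z}:
\[
\EE_k\norm{n_{k+1}}^2\le(1-\alpha)\norm{n_k}^2+C\alpha\eta^2+C\Big(\frac{V^2\beta^2}{\alpha}+\rho^2\beta^2\Big)Q_k.
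\]
By \eqref{eq:rel}, the last bracket is at most $2c_0^2\alpha$.
\end{proof}

\section{Proof of Lemma~\ref{lem:sum}}
\begin{proof}
Let $H(z)=\max_{\norm v\le V}\{\ip{v,z}-\norm v^2/(2\rho)\}$ be the Huber function. Its gradient $\Pi_V(\rho z)$ is $\rho$-Lipschitz and equals $v_k$ at $z_k$. Also $V\norm z-V\theta/2\le H(z)\le V\norm z$. Define
\[
P_k=f(w_k)-\Phi_*+H(z_k),\qquad
\Psi_k=P_k+\frac{3\beta}{\alpha}\norm{n_k}^2+\frac{\norm{e_k}^2}{16\eta}+5.
\]

\emph{Size of the potential.} For $w\in\cT$, Lemma~\ref{lem:reg} gives
\begin{equation}\label{eq:fphi}
|f(w)-\Phi(x)|\le L\chi\norm{R(w)}\le\tfrac14V\norm{R(w)}.
\end{equation}
Moreover $V\norm{z_k-R(w_k)}\le\norm{e_k}\le\norm{e_k}^2/(16\eta)+4$. By \eqref{eq:range} and Lemma~\ref{lem:z}, $w_k\in\cT$ for all $k\le T$. Hence
\begin{equation}\label{eq:low}
\Psi_k\ge\tfrac12V\norm{R(w_k)}\qquad(k\le T).
\end{equation}
The initial batches give $\EE\norm{e_0}^2\le\eta^2$ and $\EE\norm{n_0}^2\le3\eta^2$. Together with \eqref{eq:fphi}, $V\norm{R(w_0)}\le\Delta$ and $\beta\le\alpha$, this yields $\EE\Psi_0\le C\Delta$.

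\emph{Descent.} Let $k<T$. The gradient of $f+\ip{v_k,R}$ is $CV$-Lipschitz on $\cD$ and equals $m_k-n_k$ at $w_k$. By smoothness of $H$ and \eqref{eq:dz},
\begin{align*}
\EE_kP_{k+1}-P_k&\le\ip{m_k-n_k,d_k}+CV\norm{d_k}^2+V\norm{b_k}+\beta V\theta\norm{e_k}\\
&\qquad+\tfrac\rho2\EE_k\norm{z_{k+1}-z_k}^2\\
&\le\beta\big(-\tfrac12a_k^2+\norm{n_k}a_k+\eta a_k+\eta\norm{e_k}+Cc_0Q_k\big)\\
&\le\beta\big(-\tfrac14a_k^2+2\norm{n_k}^2+\tfrac1{32}\norm{e_k}^2+10\eta^2+Cc_0Q_k\big).
\end{align*}
The second step uses \eqref{eq:proj}, \eqref{eq:rel} and Lemma~\ref{lem:z}. The third uses Young's inequality. Add the recursions of Lemmas~\ref{lem:z} and~\ref{lem:m} with their weights in $\Psi_k$, noting that $\gamma/(16\eta)=\beta/16$:
\begin{align*}
\EE_k\Psi_{k+1}-\Psi_k&\le\beta\big(-\tfrac18a_k^2-\norm{n_k}^2-\tfrac1{32}\norm{e_k}^2+C\eta^2+Cc_0Q_k\big)\\
&\le-\tfrac{\beta}{64}\big(a_k^2+\norm{n_k}^2+\norm{e_k}^2\big)+C\beta\eta^2,
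\end{align*}
provided that $c_0$ is small.

\emph{Summation.} Let $K'=\min\{K,T\}$. The event $\{k<T\}$ is determined before iteration $k$, and $\Delta\le\beta\eta^2K\le2\Delta$. Summing over $k<K'$ gives
\[
\EE\Psi_{K'}+\frac\beta{64}\,\EE\sum_{k<K'}\big(a_k^2+\norm{n_k}^2+\norm{e_k}^2\big)\le C\Delta.
\]
By \eqref{eq:low}, $\Psi_{K'}\ge0$ always, and $\Psi_{K'}\ge V\delta_0/4$ on $\{T\le K\}$. Markov's inequality proves the first claim. Dividing by $\beta K\ge\Delta/\eta^2$ proves the second.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Choose $C_V$ so that $V\ge4L\chi$ and $V\ge12C_1\Delta/\delta_0$. Put
\[
C_2=2\sqrt{C_1},\qquad\eta=\frac{\epsilon}{3C_2V},\qquad\theta=\min\Big\{\frac{\delta}{3C_2},\frac\eta V\Big\}.
\]
Then \eqref{eq:range} holds. By Lemma~\ref{lem:sum} and Markov's inequality, with probability at least $1-\frac1{12}-\frac14=\frac23$ we have
\[
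T>K\qquad\text{and}\qquad\max\{a_\tau,\norm{n_\tau},\norm{e_\tau}\}\le C_2\eta.
\]
We work on this event. Let $w=w_{\tau+1}\in\cT$, $u=R(w)$ and $\nu=-m_\tau-d_\tau/\beta$. The point $w$ is a nearest point of $S$ to $w+\beta\nu$. So $\ip{\nu,w'-w}\le\norm{w'-w}^2/(2\beta)$ for all $w'\in S$, and $\nu$ is a regular normal. For $\zeta=\nabla f(w)+J(w)^\top v_\tau+\nu$ we obtain
\begin{equation}\label{eq:zeta}
\norm\zeta\le\norm{n_\tau}+a_\tau+CV\beta a_\tau\le3C_2\eta=\epsilon/V.
\end{equation}
Lemma~\ref{lem:cert} gives $|\nabla\Phi_u|(x_{\tau+1})\le\epsilon$.

The same lemma gives $\norm{v_\tau}\le\chi(L+1)<V$. So $v_\tau$ was not clipped, and $\norm{z_\tau}=\norm{v_\tau}/\rho\le\theta$. Consequently,
\[
\norm u\le\norm{z_\tau}+\frac\theta\eta\norm{e_\tau}+L_1\beta a_\tau\le\theta+C_2\theta+L_1C_2\gamma\le3C_2\theta\le\delta.
\]
The output is therefore $(\epsilon,\delta)$-stationary.

Finally,
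\[
K=\cO\Big(\frac{\Delta V^2}{\theta\eta^3}+\frac{\Delta}{\theta^2\eta}\Big),\qquad
\frac1\eta=\cO\Big(\frac\bk\epsilon\Big),\qquad
\frac1\theta=\cO\Big(\frac1\delta+\frac{\bk^2}\epsilon\Big).
\]
This is the stated bound on $K$. Each iteration uses four estimates, and the initialization uses $\cO(\theta^{-2})=\cO(K)$. Lemma~\ref{lem:est} gives the number of calls.
\end{proof}

\section{Proof of Corollary~\ref{cor:opt}}
\begin{proof}
If $r=0$, then $\norm{y^*(x,u)-y^*(x)}\le\norm u/\mu$, and $\nabla\Phi_u(x)$ is the expression \eqref{eq:hg} evaluated at $y^*(x,u)$. That expression is $C\kappa^2$-Lipschitz in $y$. This proves the first claim.

The upper bounds are Theorem~\ref{thm:main}. For the lower bounds we use two known results. In both, $c>0$ depends on the fixed parameters, $\epsilon'$ is small enough, and the algorithm is arbitrary and may be randomized.
\begin{itemize}
\item For an algorithm making at most $c(\epsilon')^{-4}$ calls, there are a function with $L$-Lipschitz gradient and initial gap at most $\Delta$, and an unbiased gradient oracle with variance at most $\sigma^2$, for which the output has gradient norm above $\epsilon'$ with probability at least $1/2$ \cite[Theorem 3 and its proof]{arjevani}.
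\item For an algorithm making at most $c(\epsilon')^{-6}$ first-order calls, there is an unconstrained bilevel problem satisfying Assumptions~\ref{as:g}, \ref{as:f} and~\ref{as:o}, with $y_0=y^*(x_0)$, for which the output has $\norm{\nabla\Phi}>\epsilon'$ with probability at least $3/4$ \cite[Corollary 3.2 with $p=1$, and Section 5.3]{wu}.
\end{itemize}
Embed the first function as $f(x)$ with $g=\frac\mu2\norm y^2$, so that second-order calls give no further information. Both families lie in case (A), with $r=0$ and $R(w_0)=0$. Take $\epsilon'=(1+C\kappa^3)\epsilon$ and apply the first claim.
\end{proof}

\section{Proof of Proposition~\ref{prop:nondeg}}
\begin{proof}
Use the event and the points $w,\nu,v_\tau$ from the proof of Theorem~\ref{thm:main}. Let $N$ be the right inverse of $J(w)$ on $E(w)$. Consider the map $a\mapsto a-R(w+Na)$ on the ball $\norm a\le2\delta$. Its derivative has norm at most $2L_1\delta/\omega^2\le\frac12$, and its value at $0$ has norm at most $\delta$. It is thus a contraction of the ball. Its fixed point gives $w'\in w+E(w)$ with
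\[
R(w')=0,\qquad\norm{w'-w}\le2\delta/\omega<\omega.
\]
Among the coordinates of $(s,\lambda)$, only those of magnitude above $\omega$ have moved, so all signs are unchanged. Hence $w'\in S$, and $S-w'$ coincides with $S-w$ near the origin. In particular $\nu$ is a regular normal at $w'$. By \eqref{eq:zeta},
\[
\norm{\nabla f(w')+J(w')^\top v_\tau+\nu}\le\epsilon/V+CV\delta/\omega.
\]
Apply Lemma~\ref{lem:cert} at $w'$, where $u=0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:hard}}
\begin{proof}
We reduce from the question whether a graph on $[n]$ has a cut of size at least $j$. Give its edges weight $-1$. Add vertices $0$ and $n+1$, and join each of them to every $i\in[n]$ with weight $n$. Join them to each other with weight $j-\frac12-n^2$. Let $d_x=n+1$. For $U\subseteq[n+1]$, let $F(U)$ be the total weight of the edges leaving $U$. Then
\[
F(U)=\begin{cases}j-\frac12-\mathrm{cut}(U\cap[n])&\text{if }n+1\in U,\\
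2n|U|-\mathrm{cut}(U)\ \ge|U|&\text{otherwise.}\end{cases}
\]
So $|F(U)|\ge\frac12$ for every nonempty $U$. Also, $F$ takes a negative value if and only if the required cut exists.

Let $\phi(x)=\sum_{\{i,l\}}b_{il}|x_i-x_l|$, where $b_{il}$ are the edge weights and vertex $0$ is held at the value $0$. Give $B$ the two rows $\pm(x_i-x_l)$ for each edge, and give both the weight $b_{il}$ in $b$. Then $\Phi(x)=\phi(x)+\frac12\norm x^2$. Note that $1/(2\sqrt{d_x})=4\epsilon$.

\emph{Suppose that no such cut exists.} Then
\[
\phi(x)=\int_0^\infty\big[F(\{i:x_i>t\})+F(\{i:x_i<-t\})\big]dt\ge\tfrac12\norm x_\infty\ge4\epsilon\norm x.
\]
Moving toward the origin shows that $|\nabla\Phi|(x)\ge4\epsilon$ for $x\ne0$. So $x'=0$, and every valid answer has norm at most $\epsilon$.

\emph{Suppose that such a cut exists.} Moving along $\mathbf 1_U$ with $F(U)<0$ gives $|\nabla\Phi|(0)\ge4\epsilon$. Now let $x\ne0$. Since $\Phi$ is even, we may assume $\max_ix_i>0$. Let $U$ be the set of maximal coordinates. For small $t$ of either sign, $\phi(x+t\mathbf 1_U)=\phi(x)+tF(U)$. Hence $|\nabla\Phi|(x)\ge4\epsilon-\norm x$. So $\norm{x'}\ge3\epsilon$, and every valid answer has norm at least $2\epsilon$.

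A valid answer always exists, because $\Phi$ has a minimizer. Its norm decides the cut problem.
\end{proof}

\section{Discussions of Related Work}\label{app:table}

Table~\ref{tab} compares stochastic bounds, with $\delta=\epsilon$ for criteria that have two parameters. Only the rates for the same criterion are directly comparable. Without constraints and for fixed $\kappa$, our criterion agrees with the gradient norm up to a constant factor, by Corollary~\ref{cor:opt}.

\begin{table}[h]
\centering\small
\caption{Stochastic oracle complexity. Order 2 allows Hessian-vector products.}\label{tab}
\begin{tabular}{llcll}
\toprule
\textbf{Method}&\textbf{Lower level}&\textbf{Order}&\textbf{Criterion}&\textbf{Complexity}\\
\midrule
stocBiO \cite{ji}&unconstrained&2&gradient norm&$\tilde\cO(\kappa^9\epsilon^{-4})$\\
SSAID \cite{zhou}&unconstrained&2&gradient norm&$\cO(\kappa^{14}\epsilon^{-4})$\\
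Pan--Yang \cite{pan}&unconstrained&1&gradient norm&$\Theta(\kappa^{11}\epsilon^{-6})$\\
Kwon et al.\ \cite{kwon}&fixed convex set&1&penalty function&$\cO(\epsilon^{-7})$\\
Phan--Wang \cite{phan}&linear constraints&1&Goldstein&$\tilde\cO(\epsilon^{-6})$\\
Shen et al.\ \cite{shen}&minimax&1&lifted KKT&$\tilde\cO(\epsilon^{-9})$\\
\midrule
SCAID&Assumption~\ref{as:r}&2&slope of $\Phi_u$&$\cO(\bk^7\epsilon^{-4})$\\
SCAID&Assumption~\ref{as:r}&1&slope of $\Phi_u$&$\cO(\bk^{11}\epsilon^{-6})$\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
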